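# The Path and Weisfeiler-Leman Hierarchies Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how path-based color refinement tests relate to one another and to the Weisfeiler-Leman hierarchy. Graziani et al. (2024) proved that PATH-WL and $k$-WL are incomparable. We strengthen this to independence. For every distance radius $d$, path length $\ell\ge d+23$ and iteration count $i\ge2$, we construct one pair of graphs that PATH-WL distinguishes exactly when its three parameters are at least $d$, $\ell$ and $i$. The least $k$ for which $k$-WL distinguishes this pair is the WL dimension of the test, which we determine exactly. We also prove incomparability at every order: $k$-WL interleaved with aggregation over all paths, of unbounded length and with full distance information, never subsumes $(k+1)$-WL.

## 1. Introduction

We ask whether one resource of a path-based graph neural network (GNN) can replace another. Graziani et al. (2024) model such networks by the test PATH-WL, which repeatedly recolors each node by the multiset of paths starting at it. The test has three parameters: the length $\ell$ of the paths, the radius $d$ up to which distances are recorded, and the number $i$ of iterations. The dimension $k$ of the Weisfeiler-Leman test is a fourth resource.

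Their main result (Theorem 4.3) is that $d$-PATH-WL and $k$-WL are incomparable for $d\ge1$ and $k\ge3$. Paths of length about $k^2/2$ separate some $k$-WL-equivalent graphs, and for each fixed $\ell$, 3-WL separates some graphs that paths of length $\ell$ do not. This leaves many trade-offs possible. Long paths might replace distance information or iterations, and paths added to $k$-WL might simulate $(k+1)$-WL. We rule these out.

**Related work.** Michel et al. (2023) introduced a GNN that aggregates all short paths. Paolino et al. (2024) showed that the related loopy hierarchy is strict in its length parameter, and that length $O(k^2)$ escapes $k$-WL. Barceló et al. (2021) showed that message passing with the counts of finitely many patterns does not subsume 3-WL. Arvind et al. (2020) and Neuen (2024) identified the subgraph counts that $k$-WL determines. Appendix A credits the techniques we use.

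**Main contributions.** Our main theorem gives a path test a *characteristic pair*: two graphs distinguished by exactly those path and WL tests that subsume it (Theorem 4.2). The construction uses the exact WL dimension of PATH-WL (Theorem 4.1). We then lift incomparability to every level of the WL hierarchy (Theorem 4.4). It follows that, within the stated parameter range, every pattern of successes and failures compatible with subsumption occurs (Corollary 4.5).

## 2. Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, and may carry node features. A **path** is a walk without repeated nodes. Its length is its number of edges, which may be zero. The **hereditary treewidth** $\mathrm{hdtw}(F)$ is the largest treewidth of a loopless quotient of $F$. We write $h(m)$ for the hereditary treewidth of the path of length $m$. Thus $h(m)$ is the largest treewidth of a graph traced out by one walk of length $m$. The function $h$ is non-decreasing and unbounded.

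**Weisfeiler-Leman test.** Following Graziani et al., $k$-WL means the oblivious variant. Hence 2-WL is equivalent to 1-WL, and $(k+1)$-WL is equivalent to folklore $k$-WL. A test **distinguishes** two graphs if it assigns them different multisets of colors. We write $T\preceq T'$, and say that $T'$ **subsumes** $T$, if $T'$ distinguishes every pair that $T$ does.

## 3. Rooted PATH-WL: A Higher-Order Path Test

We first recall PATH-WL, allowing infinite parameters. Let $\eta^d(v,w)=\mathrm{dist}(v,w)$ if this distance is at most $d$, and $\eta^d(v,w)=\bot$ otherwise. The function HASH is injective.

**Definition 3.1** (Graziani et al., 2024). Let $0\le d\le\infty$ and $1\le\ell\le\infty$. Let $\chi^{(0)}(v)$ be the feature of $v$, and put

$$\chi^{(i+1)}(v)=\mathrm{HASH}\,\{\!\{\,(\chi^{(i)}(w_j),\eta^d(v,w_j))_{j=0}^m \;:\; (w_0,\dots,w_m)\text{ a path},\ w_0=v,\ m\le\ell\,\}\!\}.$$

We write $P(d,\ell,i)$ for this test, $d$-PATH-WL$^{\ell}$, after $i\ge1$ iterations. The test $P(d,\ell,\infty)$ runs until stabilization. We call these tests **path tests**.

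The next test performs path aggregation inside higher-order WL. Let $\bar v[j/w]$ be the tuple $\bar v$ with its $j$th entry replaced by $w$.

**Definition 3.2** (Rooted PATH-WL). For $r\ge1$, the test $R_r$ colors $r$-tuples, initially by their ordered isomorphism types. With the labels

$$\lambda^{(i)}(\bar v,w)=\big(\mathrm{dist}(v_j,w),\ \chi^{(i)}(\bar v[j/w])\big)_{j=1}^r,$$

it repeats the following update until stabilization:

$$\chi^{(i+1)}(\bar v)=\mathrm{HASH}\Big(\chi^{(i)}(\bar v),\ \{\!\{\,(\lambda^{(i)}(\bar v,w_j))_{j=0}^m : (w_0,\dots,w_m)\text{ any path}\,\}\!\}\Big).$$

**Proposition 3.3.** *Path tests are monotone in $d$, $\ell$ and $i$. The test $R_r$ subsumes $(r+1)$-WL and every path test.*

*Proof.* Monotonicity follows by induction on the iterations: additional paths and distances can be discarded, and the path of length zero retains the previous color. In $R_r$, the paths of length zero provide the folklore $r$-WL update. The labels identify the paths that start at $v_1$. By induction, $\chi^{(i)}(\bar v)$ therefore determines the $P(\infty,\infty,i)$ color of $v_1$. □

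**Definition 3.4.** Let $\mathcal T$ consist of all path tests and all tests $k$-WL with $k\ge2$. A pair of graphs is **characteristic** for $T\in\mathcal T$ if the tests $T'\in\mathcal T$ that distinguish it are exactly those with $T\preceq T'$.

## 4. The Independence of the Two Hierarchies

Section 4.1 locates PATH-WL in the WL hierarchy. Section 4.2 constructs characteristic pairs for path tests, and Section 4.3 does so for $k$-WL. Table 1 collects the comparisons.

*Table 1: Comparisons between the tests.*

| Comparison | Holds exactly when | Range | Reference |
|---|---|---|---|
| $P(d,\ell,i)\preceq k$-WL | $k\ge\kappa(d,\ell)$ | $\ell$ finite | Thm. 4.1 |
| $P(d,\ell,i)\preceq P(d',\ell',i')$ | $d'\ge d,\ \ell'\ge\ell,\ i'\ge i$ | $\ell\ge d+23,\ i\ge2$ | Thm. 4.2 |
| $k$-WL $\preceq R_r$ | $k\le r+1$ | $r\ge1$ | Thm. 4.4 |

### 4.1. The Exact Position in the $k$-WL Hierarchy

For finite $\ell\ge1$, define

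$$\kappa(d,\ell)=\begin{cases}h(\ell)+1&\text{if } d=0,\\ h(\ell-1)+2&\text{if } 1\le d\le\infty.\end{cases}$$

**Theorem 4.1** (Exact dimension). *Let $\ell$ be finite, $i\ge1$ and $k\ge2$. Then $P(d,\ell,i)\preceq k$-WL if and only if $k\ge\kappa(d,\ell)$.*

*Proof sketch.* Path counts are combinations of homomorphism counts from quotients of a path. Distance labels require one variable to remain on the starting node. The lower bound comes from counting paths and fans. The full proof is in Appendix C.1. □

For example, $h$ first reaches $2,3,4$ at $m=3,7,10$, by walks that cover $K_3,K_4,K_5$. No shorter walks suffice, since $K_4$ has no Euler trail and every forbidden minor for treewidth three has at least ten edges (Arnborg et al., 1990). The least lengths that escape 2-WL, 3-WL and 4-WL are thus $3,7,10$ for $d=0$, and $2,4,8$ for $d\ge1$.

In particular, the lengths 7 and 4 used by Graziani et al. for the Rook and Shrikhande graphs are optimal. Also $\kappa(0,2)=2$, so the case $(d,\ell)=(0,2)$ must be excluded from their Proposition 4.1. In general $h(m)=\Theta(m)$, by the known linear treewidth of cubic expanders (Grohe & Marx, 2009).

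### 4.2. Characteristic Pairs

Our main result makes all four thresholds exact on a single pair.

**Theorem 4.2** (Main theorem). *Let $d\ge0$, $\ell\ge d+23$ and $i\ge2$ be integers. There are connected graphs $G_0,G_1$ such that*

1. *$P(d',\ell',i')$ distinguishes them if and only if $d'\ge d$, $\ell'\ge\ell$ and $i'\ge i$, where $d',\ell',i'$ may be infinite;*
2. *$k$-WL distinguishes them if and only if $k\ge\kappa(d,\ell)$.*

*Hence $(G_0,G_1)$ is characteristic for $P(d,\ell,i)$.*

*Proof sketch.* We build four gadgets, one for each resource, and each stores one bit. The test $P(d,\ell,i)$ reads all four bits. A test that is short of one resource cannot read the corresponding bit, however large its other parameters are. The two graphs differ only in the parity of the four bits. The full proof is in Appendix C.2. □

Applying the theorem with radius $\min(d,\ell-23)$ gives the following.

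**Corollary 4.3** (No trade-offs). *Let $\ell\ge23$ and $i\ge2$ be finite. If $P(d,\ell,i)\preceq P(d',\ell',i')$, then $\ell'\ge\ell$, $i'\ge i$ and $d'\ge\min(d,\ell-23)$. In particular,*

$$P(0,\infty,\infty)\prec P(1,\infty,\infty)\prec P(2,\infty,\infty)\prec\cdots.$$

### 4.3. Paths Never Replace a Dimension

Incomparability persists when path aggregation and higher-order refinement use each other's colors in every iteration.

**Theorem 4.4** (Incomparability at every order). *For every $k\ge3$ there are two connected graphs, each with $k2^{k-2}+26\binom k2$ nodes, that $k$-WL distinguishes and $R_{k-2}$ does not. They are characteristic for $k$-WL. Consequently, $R_r$ subsumes $k$-WL for $k\le r+1$ and is incomparable to $k$-WL for all $k\ge r+2$.*

*Proof sketch.* We modify the Cai-Fürer-Immerman graphs over $K_k$ so that each connection depends on one extra bit in six places. This bit is represented by only two nodes, so a path inspects at most four of the six places. The $k-2$ roots always leave some connection untouched. The full proof is in Appendix C.3. □

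Together, the two constructions show that subsumption is the only constraint on the joint behavior of the tests.

**Corollary 4.5** (Independence). *Let $S$ be a finite nonempty set of tests, each either $k$-WL with $k\ge3$ or a path test as in Theorem 4.2. For each $T\in S$, choose a partition $\Pi_T$ of a finite set $X$, such that $\Pi_{T'}$ refines $\Pi_T$ whenever $T\preceq T'$. Then there are graphs $(G_x)_{x\in X}$ on which every $T\in S$ induces exactly $\Pi_T$.*

*Proof.* For each $T\in S$ and each block $\beta\in\Pi_T$, take a characteristic pair for $T$ with its own private features. Let $G_x$ be the disjoint union that contains the first graph of this pair if $x\in\beta$, and the second otherwise.

A test distinguishes two such unions exactly when it distinguishes two corresponding parts. For path tests, this is because colors are computed within components. For $k$-WL, play the pebble game of Fact B.1 separately on each part. So $T'\in S$ distinguishes $G_x$ and $G_y$ exactly when some $\Pi_T$ with $T\preceq T'$ separates $x$ and $y$. By hypothesis, this happens exactly when $\Pi_{T'}$ separates them. □

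## 5. Conclusion and Future Work

In the range of Theorem 4.2, none of distance radius, path length and iteration count can be replaced by the other two. No amount of path aggregation replaces one WL dimension.

**Limitations.** Theorem 4.2 does not cover $i=1$ or $\ell<d+23$. Some restriction on $d$ is necessary, because radii $\ell-1$ and $\ell$ give the same test. The exact iteration threshold uses node features. For stabilized path tests and $k$-WL, features can be removed (Appendix C.4).

**Future work.** It remains to order the path tests outside this range, and to find the precise asymptotics of $h$.

## A. Related work

**Parity constructions.** The lifts below extend the graphs of Cai et al. (1992), in the form used by Neuen (2024). Our hubs are shared variables of a linear system, as in Atserias et al. (2009). Moving a twist away from marked nodes follows Dawar & Richerby (2007). Qian et al. (2022) and Zhang et al. (2023) use related graphs to separate subgraph GNNs. That a path has few edges at a small node set is the idea behind toughness (Chvátal, 1973). Combining pairs of graphs through Boolean functions is a classical device (see Köbler et al., 1993).

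**Subgraph counts.** Theorem 4.1 applies the established method of expanding subgraph counts into homomorphism counts (Curticapean et al., 2017; Arvind et al., 2020; Lanzinger & Barceló, 2024). Its lower bound is an application of Neuen's theorem. The gadgets of Appendix C.2 and the argument of Appendix C.3 also handle unbounded path length, where no finite set of patterns describes the test.

## B. Additional preliminaries

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables.

**Fact B.1** (Cai et al., 1992; Hella, 1996). *For $k\ge2$, two graphs are $k$-WL-equivalent if and only if they satisfy the same $\mathsf C^k$ sentences, if and only if Duplicator wins the bijective $k$-pebble game on them.*

In each round of this game, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the graphs, and Spoiler places the pair on a node and its image. Spoiler wins if the pebbles do not define a partial isomorphism.

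**Fact B.2** (Dvořák, 2010). *If $F$ has treewidth at most $\tau$, then "there are exactly $N$ homomorphisms from $F$" is expressible in $\mathsf C^{\tau+1}$. The image of one node of $F$ may be prescribed by a free variable.*

Unary conditions on the images of the nodes of $F$ can be added as conjuncts in the same induction over a tree decomposition.

**Fact B.3** (Neuen, 2024, Theorem 1.3, in oblivious indexing). *Let $k\ge2$. All $k$-WL-equivalent graphs have equally many subgraphs isomorphic to $F$ if and only if $\mathrm{hdtw}(F)\le k-1$.*

**Frames and lifts.** A **frame** is a graph $B$ with an induced subgraph of minimum degree at least two, called its **core**. Each core node is either a **parity node** or a **hub**. Let $E(a)$ be the set of core edges at $a$. We give each node $a$ a vector space $U_a$:

- for a parity node, the even-weight vectors in $\mathbb F_2^{E(a)}$;
- for a hub, the two constant vectors in $\mathbb F_2^{E(a)}$;
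- for a node outside the core, the space $\{0\}$.

Let $t$ assign a bit $t_e$ to every core edge, and call $e$ **twisted** if $t_e=1$. The **lift** $B_t$ has the nodes $(a,x)$ with $x\in U_a$. We say that $(a,x)$ lies **over** $a$, and its feature depends only on $a$. Nodes $(a,x)$ and $(a',y)$ are adjacent if $e=aa'$ is an edge of $B$ and either $e$ is not a core edge or $x_e+y_e=t_e$. We write $B_0$ if no edge is twisted, and $B_e$ if only $e$ is. A walk in $B$ is **realizable** if it is the projection of a path in some lift.

**Translations.** A **translation** $\sigma$ consists of vectors $\sigma_a\in U_a$. The map $(a,x)\mapsto(a,x+\sigma_a)$ is an isomorphism $B_t\to B_{t+\delta\sigma}$, where $(\delta\sigma)_e=(\sigma_a)_e+(\sigma_{a'})_e$ for $e=aa'$.

Translating at a hub toggles all its core edges. Translating at a parity node can toggle any two of its core edges. Hence, if $D$ is a connected set of parity nodes, a translation supported on $D$ can **slide** all twists on edges that meet $D$ onto any one such edge, where they add modulo two.

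## C. Proofs

### C.1. The exact dimension

*Proof of Theorem 4.1.* Write $\kappa=\kappa(d,\ell)$.

*Upper bound.* Fix two graphs. We show by induction on the iterations that every color is defined on them by a $\mathsf C^\kappa$ formula with one free variable $x$. Fact B.1 then gives the bound.

Only finitely many label sequences and counts occur. It therefore suffices to express that exactly $N$ paths $(x,w_1,\dots,w_m)$ carry a given sequence of colors and distance labels, where $1\le m\le\ell$. By Möbius inversion, the number of injective homomorphisms from a graph is a fixed linear combination of the numbers of homomorphisms from its loopless quotients. Here a merged node inherits all unary conditions of its members.

If $d=0$, apply this to the whole path, with its first node prescribed to be $x$. The quotients have treewidth at most $h(\ell)$, so Fact B.2 uses $h(\ell)+1$ variables.

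If $d\ge1$, reserve the variable $x$ and apply it to $(w_1,\dots,w_m)$. The conditions on $w_j$ are its color, its distance label, $w_j\ne x$, and adjacency to $x$ if $j=1$. These are unary conditions with parameter $x$. The quotients have treewidth at most $h(\ell-1)$, so $h(\ell-1)+1$ further variables suffice. Each distance is definable with three variables, and $\kappa\ge3$ for $\ell\ge2$. For $\ell=1$ the distance labels are constant. In both cases, the formulas for the conditions reuse the same $\kappa$ variables.

*Lower bound.* We may assume $\kappa\ge3$. If $d=0$, let $F$ be the path of length $\ell$. If $d\ge1$, let $F$ be the fan obtained by joining a new node to all nodes of a path of length $\ell-1$. A universal node raises treewidth by one, so $\mathrm{hdtw}(F)\ge\kappa-1$ in both cases. By Fact B.3 there are $(\kappa-1)$-WL-equivalent graphs $A^0,A^1$ with different numbers of copies of $F$.

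The embeddings of $F$ are the paths of length $\ell$, subject in the fan case to all nodes after the first having distance label 1. So the multiset of colors after one iteration determines their number, and $P(d,\ell,1)$ distinguishes $A^0$ and $A^1$. □

### C.2. Characteristic pairs

#### C.2.1. Hiding twists

A walk in a frame is **rigid** if it uses only core edges and, whenever it passes a parity node of core degree at least three, it leaves by the edge on which it arrived. An edge is **$d$-visible from $a$** if it lies on a rigid walk of length at most $d$ that starts at $a$.

**Lemma C.1.** *If no twisted edge of $B_t$ is $d$-visible from $a$, then $\eta^d((a,x),\cdot)$ is the same in $B_t$ and $B_0$.*

*Proof.* A rigid walk of length at most $d$ from $a$ has the same lifts in both graphs. It remains to show that, in every $B_t$, a non-rigid walk lifts to a walk between any two nodes over its ends.

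Every walk lifts from any prescribed first node, since each coordinate of each core space takes both values. A non-rigid walk contains a non-core edge, or it passes a parity node of core degree at least three along two different edges. Lift the part before this place forwards, and the part after it backwards. The parts can be joined: a non-core edge imposes no condition, and any two coordinates at such a parity node can be prescribed. □

**Lemma C.2.** *Suppose the following holds for every realizable walk $\omega$ of length at most $\ell$, with first node $a$. For all $x\in U_a$ and all $t$, there is a translation $\sigma$ with $\sigma_a=x$ such that $t+\delta\sigma$ vanishes on every core edge that is used by $\omega$ or is $d$-visible from $a$. Then $P(d,\ell,\infty)$ distinguishes no two lifts of $B$.*

*Proof.* The translation maps $(a,x)$ to $(a,0)$ and preserves projections. The paths over $\omega$ from $(a,0)$ are the same in $B_{t+\delta\sigma}$ and $B_0$. By Lemma C.1, so are their distance labels. Hence the number of paths from $(a,x)$ in $B_t$ with a given projection and given distance labels does not depend on $x$ or $t$. By induction on the iterations, the color of $(a,x)$ in $B_t$ depends only on $a$. □

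In the next two gadgets, the core nodes have distinct features. One core node is the **port**, and only the port may have neighbors outside the core. The rest of the frame is arbitrary, except that these neighbors have features not used in the core.

#### C.2.2. The length gadget

Let $\ell\ge15$. Subdivide every edge of $K_4$ at least once, to obtain $\ell-3$ edges in total. Call the four original nodes $u_1,\dots,u_4$. Add a node $s$ adjacent to $u_1,u_2,u_3$. The resulting graph $Q$ is 2-connected and has $\ell$ edges. The core consists of two copies $Q_1,Q_2$ of $Q$ that share only $s$. All core nodes are parity nodes, and $s$ is the port.

**Lemma C.3.** *(a) $P(\infty,\ell-1,\infty)$ distinguishes no two lifts. (b) The $P(0,\ell,1)$ color of any node over $s$ determines $\sum_e t_e\in\mathbb F_2$.*

*Proof.* (a) We verify the hypothesis of Lemma C.2. Let $\omega$ start at $a$ and have length at most $\ell-1$. First translate by $x$ at $a$.

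*Case $a=s$.* Only edges at $s$ are visible. We claim that $\omega$ misses an edge $e_j$ of $Q_j-s$ for each $j$. Otherwise, deleting the first step of $\omega$ leaves a walk that consists of the $\ell-3$ edges of $Q_j-s$ and at most one further step. The graph $Q_j-s$ has four nodes of odd degree, and they are pairwise non-adjacent. At least three of them remain odd after one edge is added. But the steps of a walk form a multigraph with at most two odd nodes. This proves the claim. Now slide all twists of $Q_j$ onto $e_j$ through the connected set $Q_j-s$.

*Case $a\in Q_1-s$.* No edge of $Q_2$ is visible, because a rigid walk cannot cross $s$. Since $Q_2$ has $\ell$ edges, $\omega$ misses one of them. The core without $a$ is connected, so all twists slide onto that edge without a further translation at $a$. The case $a\in Q_2-s$ is symmetric.

*Case $a$ outside the core.* No edge is visible. Slide all twists onto a core edge missed by $\omega$.

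(b) The odd nodes of $Q$ are $s$ and $u_4$. Fix an Euler trail from $s$ to $u_4$, and let $\omega_j$ be its copy in $Q_j$. It has length $\ell$. It visits each node of $J=\{s,u_1,\dots,u_4\}$ twice and every other node once. Let $N_j$ be the number of paths over $\omega_j$ from $(s,x)$. The color of $(s,x)$ determines $N_1$ and $N_2$. Put

$$\varepsilon_j=\sum_{e\in E(s)\cap E(Q_j)}x_e+\sum_{e\in E(Q_j)}t_e\ \in\mathbb F_2 .$$

For $I\subseteq J$, let $L_I$ count the walks over $\omega_j$ from $(s,x)$ whose two visits over $u$ coincide for every $u\in I$. By inclusion-exclusion,

$$N_j=\sum_{I\subseteq J}(-1)^{|I|}L_I .$$

Each $L_I$ counts the solutions of an affine system whose linear part does not depend on $x$, $t$ or $j$. So $L_I$ is either zero or a constant $\mu_I>0$. We claim that it is zero exactly when $I=J$ and $\varepsilon_j=1$.

Choose vectors $y_a\in\mathbb F_2^{E(a)}$, with $y_s=x$, that satisfy all edge equations of $Q_j$. Summing these equations shows that the parities of the $y_a$ with $a\neq s$ add up to $\varepsilon_j$. In particular, $L_J=0$ if $\varepsilon_j=1$. Now fix any node $v$ of $Q_j-s$. By flipping both coordinates of each edge along suitable paths to $v$ in $Q_j-s$, we can make $y_a$ even for all $a\ne v$. Then $y_v$ has parity $\varepsilon_j$. The remaining cases follow.

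- If $\varepsilon_j=0$, these vectors give a solution for every $I$.
- If $\varepsilon_j=1$ and some $u_m\notin I$, take $v=u_m$. Each visit to $v$ uses at most two of its at least three coordinates. At each visit, flip an unused coordinate to make the vector even.
- If $\varepsilon_j=1$ and $s\notin I$, obtain $x'\in U_s$ from $x$ by flipping one coordinate outside $Q_j$ and one in $Q_j$ other than the first edge of $\omega_j$. The first case gives a solution for $x'$. Replace its first node by $(s,x)$.

This proves the claim. Thus $N_j=N$ if $\varepsilon_j=0$ and $N_j=N+\mu_J$ if $\varepsilon_j=1$, for a constant $N$. Since $x$ has even weight, $\varepsilon_1+\varepsilon_2=\sum_e t_e$. So this sum is zero exactly when $N_1=N_2$. □

#### C.2.3. The radius gadget

Let $d\ge1$. The core consists of a cycle $c_1,\dots,c_8$, called the rim, a hub $z$, and eight spokes

$$z=p_{j,0},\ p_{j,1},\ \dots,\ p_{j,d},\ c_j\qquad(1\le j\le8).$$

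All core nodes other than $z$ are parity nodes, and $z$ is the port.

**Lemma C.4.** *(a) $P(d-1,\infty,\infty)$ distinguishes no two lifts. (b) If $t$ equals $b$ on $c_8c_1$ and vanishes elsewhere, then the $P(d,d+23,1)$ color of any node over $z$ determines $b$.*

*Proof.* (a) Let $\omega$ be the projection of a path that starts over $a$, and put $e_j=p_{j,d-1}p_{j,d}$. A rigid walk that uses a spoke edge uses no rim edge, and traversing $e_j$ from $z$ takes $d$ steps. So $e_j$ is $(d-1)$-visible from $a$ only if $a$ lies on spoke $j$ and $a\ne z$.

Nodes over $p_{j,1},\dots,p_{j,d-1}$ have degree two. Thus, if $\omega$ uses $e_j$, the path either has an end among these nodes or contains an edge over $zp_{j,1}$. There are only two nodes over $z$, so the latter happens for at most four values of $j$. The two ends of the path account for at most two further values, including any visible one. Some $e_j$ is therefore neither used nor visible.

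The core without $z$ is connected, so all twists slide onto $e_j$. It remains to arrange $\sigma_a=x$. Consider two edge sets: the rim, and the set of all spoke edges together with $c_1c_2,c_3c_4,c_5c_6,c_7c_8$. Restricting the indicator vector of either set to each $E(a')$ gives a translation $\rho$ with $\delta\rho=0$. At every node, the values of these two translations span the whole space. Adding a suitable combination of them gives $\sigma_a=x$, and Lemma C.2 applies.

(b) Consider the walk

$$z,p_{1,1},\dots,p_{1,d},c_1,\quad c_2,p_{2,d},c_2,\quad\dots,\quad c_8,p_{8,d},c_8,\quad c_1,$$

which has length $(d+1)+21+1=d+23$. Identify $U_z$ with $\mathbb F_2$. We count the paths over this walk from $(z,x)$ in which every node over some $p_{j,d}$ has distance label $d$. The only walk of length at most $d$ from $z$ to $p_{j,d}$ runs along spoke $j$. So the label says exactly that the node carries the bit $x$.

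Write a node over $c_j$ as $(\alpha,\beta)$, its bits on the incoming and outgoing rim edges. Its spoke bit is $\alpha+\beta$. The first node over $c_1$ is $(\alpha,\alpha+x)$, with two choices of $\alpha$. For $j\ge2$, a path that arrives at $c_j$ with bit $\alpha'$ must visit $(\alpha',\alpha'+x)$ and step onto the spoke. It must then return to the other node with spoke bit $x$, which is $(\alpha'+1,\alpha'+x+1)$. So the path leaves $c_8$ with the bit

$$\alpha+x+7(x+1)=\alpha+1 .$$

Its last node has incoming bit $\alpha+1+b$. Two nodes over $c_1$ have this bit, and one of them is already used exactly when $b=1$. The count is therefore 4 if $b=0$ and 2 if $b=1$. □

#### C.2.4. The iteration gadget

We define rooted trees $T_j^b$ for $b\in\mathbb F_2$. The tree $T_0^b$ is a single node with feature $b$. The root of $T_{j+1}^b$ has two children $q_0,q_1$, and $q_\alpha$ has the two subtrees $T_j^\alpha$ and $T_j^{\alpha+b}$. The feature of an inner node records only its height, and differs from the leaf features. For a graph $K$ with a node $o$, let $K_j^b$ be obtained by joining $o$ to the root of a disjoint copy of $T_j^b$.

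**Lemma C.5.** *(a) For $i\ge2$, $P(\infty,\infty,i-1)$ does not distinguish $K_i^0$ and $K_i^1$. (b) If $K$ uses none of the tree's features, the $P(0,2,i)$ color of a child of the root of $T_i^b$ determines $b$.*

*Proof.* (a) All colors refer to $d=\ell=\infty$. We prove two statements for all $K$ simultaneously.

- $(\mathrm A_j)$ At each iteration $m<j$, the multiset of color sequences of downward paths from the root of $T_j^b$ does not depend on $b$.
- $(\mathrm B_j)$ At each iteration $m\le j$, the color of each node of $K$ does not depend on $b$.

Statement $(\mathrm A_0)$ is vacuous. Statement $(\mathrm A_j)$ implies $(\mathrm B_j)$ by induction on $m$. Indeed, a path from $v\in K$ either stays in $K$, or consists of a path to $o$ followed by an arbitrary downward path. The distances along the downward part depend only on $\mathrm{dist}(v,o)$ and the depth.

To deduce $(\mathrm A_{j+1})$ from $(\mathrm B_j)$, give the four subtrees of type $T_j$ arbitrary bits, and let $m\le j$. By $(\mathrm B_j)$, changing one bit changes no color outside that subtree at iteration $m$. So the colors of the root and its children depend on none of the bits. The colors inside a subtree depend only on its own bit and its position. When all four bits are equal, automorphisms permute the positions transitively, so the position is irrelevant and $q_0,q_1$ have the same color. The multiset in $(\mathrm A_{j+1})$ thus depends only on the number of bits equal to 1. This number is two in both $T_{j+1}^0$ and $T_{j+1}^1$.

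Every tree node ends exactly one downward path from the root. So $(\mathrm A_i)$ and $(\mathrm B_i)$ give (a).

(b) Use induction on $i$. For $i=1$, the child sees two leaves whose bits sum to $b$. For $i>1$, its downward paths of length two end at the children of the roots of its two subtrees. Their colors at iteration $i-1$ reveal the bits of these subtrees, which sum to $b$. □

#### C.2.5. Assembling the gadgets

*Proof of Theorem 4.2.* For $b\in\mathbb F_2^4$, let $Y_b$ consist of a center $o$ and the following four parts:

1. the graph $A^{b_1}$ from Appendix C.1, with all its nodes adjacent to $o$;
2. a lift of the length gadget with total twist $b_2$, with all nodes over $s$ adjacent to $o$;
3. a lift of the radius gadget with twist $b_3$ on $c_8c_1$, with both nodes over $z$ adjacent to $o$;
4. the tree $T_i^{b_4}$, with its root adjacent to $o$.

If $d=0$, omit the third part and the third coordinate. The center and the parts use disjoint sets of features, and these sets are the same for every $b$. For $\varepsilon\in\mathbb F_2$, let $G_\varepsilon$ consist of all $Y_b$ with $\sum_j b_j=\varepsilon$, together with one new node that has a new feature and is adjacent to all centers. Both graphs are connected.

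*Tests that distinguish the graphs.* Run $P(d,\ell,i)$. After one iteration, the multiset of colors of the neighbors of $o$ in the first three parts determines $b_1,b_2,b_3$. This follows from Appendix C.1 and Lemmas C.3(b) and C.4(b), because the features identify the paths that stay within a part.

Let $q$ be a child of the root of the tree. It reaches each of those neighbors by exactly one path of length three. So its color after two iterations determines $b_1,b_2,b_3$. By Lemma C.5(b), its color after $i\ge2$ iterations also determines $b_4$, and hence $\varepsilon$. Thus $P(d,\ell,i)$ distinguishes $G_0$ and $G_1$. So does every path test whose parameters are at least as large, and so does $k$-WL for $k\ge\kappa(d,\ell)$, by Theorem 4.1.

*Tests that do not.* Fix a coordinate $j$. Flipping $b_j$ in each $Y_b$, one at a time, turns $G_0$ into $G_1$. It suffices to find a $j$ for which the given test notices none of these steps.

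- For $k$-WL with $k<\kappa(d,\ell)$, take $j=1$. Duplicator follows her winning strategy on $A^0,A^1$ and plays the identity elsewhere. This wins because all nodes of that part have the same neighbor outside it.
- For $\ell'<\ell$, take $j=2$ and use Lemma C.3(a).
- For $d'<d$, take $j=3$ and use Lemma C.4(a).
- For $i'<i$, take $j=4$ and use Lemma C.5(a).

In the last three cases, the rest of the current graph serves as the non-core part of the frame, or as $K$. □

### C.3. Incomparability at every order

*Proof of Theorem 4.4.* Put $r=k-2$. The frame $B$ equals its core, and all its nodes have distinct features. It has $k$ **branch nodes**. Each pair $u,v$ of branch nodes is joined by a **link**. A link consists of a rim path $u,c_1,\dots,c_6,v$ and a hub $z$ with six spokes $zc_1,\dots,zc_6$. Different links share only branch nodes, and all nodes other than hubs are parity nodes.

The parity nodes form a connected set that meets every edge, so all lifts $B_e$ are isomorphic by translations. Our pair is $B_0,B_g$ for a rim edge $g$. Each graph has $2^{k-2}$ nodes over each branch node and $6\cdot4+2=26$ further nodes per link. Any two nodes of $B$ are joined by a non-rigid walk, so both graphs are connected by the proof of Lemma C.1.

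**Step 1: $k$-WL distinguishes the pair.** Spoiler pebbles only nodes $(a,0)$ of $B_0$. Duplicator must answer over the same node $a$. Spoiler first pebbles all $k$ branch nodes and receives answers $(u,x_u)$. For the link between $u$ and $v$, put

$$\varepsilon_{uv}=(x_u)_{uc_1}+(x_v)_{c_6v}+[g\text{ lies in this link}].$$

All $x_u$ have even weight, so these bits sum to 1. Fix a link with $\varepsilon_{uv}=1$.

Spoiler now uses three pebbles. Keeping $u$ and $v$, he pebbles $c_6$. Keeping $c_6$, he advances the other two pebbles alternately along $u,c_1,\dots,c_5$. If the answer over some $c_j$ has a different spoke bit from the answer over $c_6$, these two answers have no common neighbor over $z$. Spoiler then wins by moving the third pebble to $(z,0)$. Otherwise all six spoke bits equal some $\gamma$. If Duplicator has preserved every rim edge, then summing the seven rim equations gives $\varepsilon_{uv}=6\gamma=0$, a contradiction.

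**Step 2: safe edges.** Let $A$ be a set of at most $r$ nodes of $B$. A link is **free** for $A$ if it contains no node of $A$, including at its ends.

Suppose $A$ contains $\alpha$ branch nodes. The links between the other branch nodes form a complete graph on $k-\alpha\ge2$ nodes. At most $k-\alpha-2$ of these links are not free, which is fewer than the edge connectivity of that complete graph. So free links exist, and their parity nodes form a connected set $D(A)$. This set avoids $A$ and contains every branch node outside $A$.

Call an edge $e$ **safe** for $A$ if, for every edge $f$ of a free link, some translation vanishing on $A$ maps $B_e$ to $B_f$. By sliding, every edge that meets $D(A)$ is safe.

*Claim. If a link contains at most one node of $A$, then all its spokes are safe for $A$.*

Consider a twist on $zc_j$. If $c_j\notin A$, then one of the two rim segments from $c_j$ to an end of the link avoids $A$. Slide the twist along this segment onto an edge that meets $D(A)$.

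If $c_j\in A$, translate at $z$. Now exactly the other five spokes are twisted. Slide the $j-1$ twists of smaller index onto $uc_1$, and the $6-j$ twists of larger index onto $c_6v$. This does not involve $c_j$. Exactly one of the two numbers is odd, so one twist remains. It lies on an edge that meets $D(A)$, since $u,v\notin A$. This proves the claim.

**Step 3: $R_r$ does not distinguish the pair.** All lifts have the same node set. For an $r$-tuple $\bar v$, let $A(\bar v)$ be the set of projections of its entries. We prove the following by induction on $i$:

$$e\text{ safe for }A(\bar v)\quad\Longrightarrow\quad\chi^{(i)}_{B_e}(\bar v)=\chi^{(i)}_{B_0}(\bar v).\tag{$*$}$$

Fix a link $W$ that is free for $A(\bar v)$. For $i=0$, move the twist into $W$ by a translation that fixes $\bar v$. The subgraph induced by $\bar v$ is then the same as in $B_0$.

For the induction step, group the paths in the update by their projection $\omega$. It suffices to show, for each realizable $\omega$, that the paths over $\omega$ give the same multiset of label sequences in $B_e$ and $B_0$.

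There are two nodes over the hub of $W$, so $\omega$ uses at most four spokes of $W$. Let $f$ be an unused spoke. Since $e$ is safe, there is an isomorphism $B_e\to B_f$ that fixes $\bar v$ and preserves projections. We may therefore compare $B_f$ with $B_0$. These graphs have the same paths over $\omega$, and the labels $\lambda^{(i)}(\bar v,w)$ agree for every node $w$:

- A rigid walk through $f$ uses only spokes of $W$, so it does not start in $A(\bar v)$. By Lemma C.1, all distances $\mathrm{dist}(v_j,w)$ agree.
- The set $A(\bar v[j/w])$ has at most $r$ nodes, and at most one of them lies in $W$. By the claim, $f$ is safe for it. By induction, the colors $\chi^{(i)}(\bar v[j/w])$ agree.

This proves $(*)$. For each $r$-tuple $\bar a$ of nodes of $B$, choose an edge $e$ that is safe for its entries, and a translation $B_g\to B_e$. By $(*)$, the tuples over $\bar a$ have the same multiset of colors in $B_g$ and $B_0$. Hence $R_r$ does not distinguish the pair.

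By Proposition 3.3, neither $(k-1)$-WL nor any path test distinguishes the pair, so it is characteristic for $k$-WL. Finally, $R_r$ subsumes all path tests and $\kappa$ is unbounded. By Theorem 4.1, no level of the WL hierarchy subsumes $R_r$. □

### C.4. Removing node features

Consider two graphs of the same order $n\ge2$, and number their features $1,2,\dots$. Attach $nc$ new leaves to every node with feature $c$, and erase all features.

**Lemma C.6.** *Each test $P(d,\ell,\infty)$ or $k$-WL distinguishes the new graphs if and only if it distinguishes the original graphs.*

*Proof.* Degrees identify the new leaves and the original features. Paths and distances between original nodes are unchanged. So either test can recover its original computation.

Conversely, every new path of positive length is an original path with at most one leaf added at each end. Its distance labels are determined by those of that original path. By induction on the iterations, the new color of an original node is a function of its original color, and so is the color of each of its leaves. For $k$-WL, Duplicator treats a pebble on a leaf as a pebble on its parent, and matches leaves by their index. □
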